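# A note on the greedy approximation of the Clustered Set Covering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alfandari and Monnot proved that the Clustered Set Covering Problem admits a polynomial-time $(1+\epsilon)\frac{e}{e-1}H(q)$-approximation, where $q$ is the largest number of elements that one cluster covers and $H(q)=\sum_{s=1}^q \frac1s$. We give a short, self-contained proof for arbitrary non-negative costs. It applies the price argument of the classical greedy algorithm twice, and needs no budgeted coverage subroutine, no search over budgets and no partial enumeration. The resulting algorithm is deterministic and achieves ratio $\frac{e}{e-1}H(q)$.

**Key-words:** Set Covering, Fixed Costs, Greedy Algorithm, Approximation.

## 1 Problem statement

An instance of the Set Covering Problem (SCP) consists of a ground set $C=\{1,\dots,n\}$ and a collection $\mathcal S=\{S_1,\dots,S_m\}$ of subsets whose union is $C$, each $S_j$ having a cost $c_j\ge 0$. One looks for a subcollection $\mathcal S'$ that covers $C$ at least cost $c(\mathcal S')=\sum_{S_j\in\mathcal S'}c_j$. Chvátal [3] showed that the greedy algorithm has ratio $H(\Delta)$, where $\Delta=\max_j|S_j|$.

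In the Clustered Set Covering Problem (Clustered-SCP) of Alfandari and Monnot [1], the collection $\mathcal S$ is split into disjoint non-empty clusters $\mathcal F_1,\dots,\mathcal F_K$, and using cluster $\mathcal F_k$ incurs a fixed cost $f_k\ge0$. The value to be minimized over all covers $\mathcal S'$ is

$$\bar c(\mathcal S')=c(\mathcal S')+\sum_{k:\ \mathcal S'\cap\mathcal F_k\neq\emptyset}f_k .$$

For $U\subseteq C$ and $\mathcal A\subseteq\mathcal S$, we write $U(\mathcal A)$ for the set of elements of $U$ covered by $\mathcal A$. We put $q=\max_k|C(\mathcal F_k)|$ and $z^+=\max(z,0)$.

The main result of [1], Theorem 7, is a $(1+\epsilon)\frac{e}{e-1}H(q)$-approximation for every $\epsilon>0$. The algorithm repeatedly buys, within one cluster, a collection of small cost per newly covered element. To find this collection, it tries a geometric sequence of budgets. For each budget it calls the algorithm of Khuller, Moss and Naor [7], which enumerates all triples of sets and whose analysis supplies the factor $\frac{e}{e-1}$. Earlier, Zhang [10] had used approximate greedy steps to obtain ratio $O(\ln n)$ for the more general non-metric two-level facility location problem.

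We keep the outer loop of [1] and its charging argument, but we simply buy the best prefix of an ordinary greedy run. This rule for ratio problems is due to Bai, Iyer, Wei and Bilmes [2]. Perrault, Healey, Wen and Valko proved its guarantee $1-1/e$ for monotone submodular functions in the presence of a fixed cost ([8, Proposition 2], [9, Theorem 2]). Thus neither the rule nor the bound in Lemma 1 is new, and Theorem 2 could also be obtained by combining [1] with [8]. The contribution of this note is the short proof.

The usual route to a factor $1-1/e$ unrolls a recurrence until the greedy run reaches a budget, and must then deal with the set that straddles this budget (see [7] and [4, Section 3]). We cut the run at a *price* instead. No set straddles such a cut, and the only estimate needed is the one behind Chvátal's bound: among elements that can be covered at total cost $w$, the $s$-th last to be covered pays at most $w/s$. Inside a cluster this gives the factor $\frac{e}{e-1}$ (section 2), and the same ordering argument across clusters gives $H(q)$ (section 3). Stopping a greedy run at a price threshold is known from profit maximization [6], and inequality (1) below has the form of the dual constraint of facility location [5]. The proofs of Lemma 1 and Theorem 2 rely on no outside result.

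## 2 Approximation of the minimum cover ratio

In this section we fix a cluster $\mathcal F_k$ and a set $U\subseteq C$ of elements still to be covered.

**Definition 1.** [1] *The cover ratio of a collection $\mathcal A\subseteq\mathcal F_k$ with $U(\mathcal A)\ne\emptyset$ is*
$$r_k(\mathcal A)=\frac{f_k+c(\mathcal A)}{|U(\mathcal A)|}.$$

We run the classical greedy algorithm inside the cluster, ignoring $f_k$, and record the price $p_i$ at which each element is covered.

> **Begin** / Algorithm GREEDY$(k,U)$ /
> $R\leftarrow U(\mathcal F_k)$
> **While** $R\neq\emptyset$ **do**
> &emsp; pick $S_j\in\mathcal F_k$ meeting $R$ with $c_j/|S_j\cap R|$ minimum (smallest $j$ in case of a tie)
> &emsp; $p_i\leftarrow c_j/|S_j\cap R|$ for all $i\in S_j\cap R$
> &emsp; $R\leftarrow R\setminus S_j$
> **EndWhile**
> **End**

A *prefix* is the collection $\mathcal P$ of the first $t$ sets picked, for some $t\ge1$. By construction, $c(\mathcal P)=\sum_{i\in U(\mathcal P)}p_i$.

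**Lemma 1.** *Let $\lambda\geq 0$ satisfy $\lambda\le r_k(\mathcal P)$ for every prefix $\mathcal P$ of GREEDY$(k,U)$. Then, for every $\mathcal A\subseteq\mathcal F_k$,*
$$\Big(1-\frac1e\Big)\,\lambda\,|U(\mathcal A)|\ \le\ f_k+c(\mathcal A).$$

*Proof.* Since $R$ shrinks, prices never decrease during the run. Hence the collection $\mathcal P$ of sets picked at a price below $\lambda$ is a prefix or is empty. In both cases,

$$f_k\ \ge\ \lambda|U(\mathcal P)|-c(\mathcal P)\ =\sum_{i\in U(\mathcal F_k)}(\lambda-p_i)^+ .\tag{1}$$

Let $N=|U(\mathcal A)|$, which we may assume positive. List the elements of $U(\mathcal A)$ as $i_1,\dots,i_N$, from the last covered to the first. When the step covering $i_s$ begins, $R$ contains $i_1,\dots,i_s$, and the greedy choice gives $c_j\ge p_{i_s}|S_j\cap R|$ for every $S_j\in\mathcal A$. Summing over $\mathcal A$ yields $p_{i_s}\le c(\mathcal A)/s$.

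The function $x\mapsto(\lambda-c(\mathcal A)/x)^+$ is non-negative and non-decreasing for $x>0$. So its sum over $1,\dots,N$ is at least its integral over any subinterval of $(0,N]$, and (1) gives

$$f_k\ \ge\ \sum_{s=1}^N\Big(\lambda-\frac{c(\mathcal A)}s\Big)^+\ \ge\ \int_{N/e}^N\Big(\lambda-\frac{c(\mathcal A)}x\Big)\,dx\ =\ \Big(1-\frac1e\Big)\lambda N-c(\mathcal A).\qquad\square$$

## 3 Approximation of Clustered-SCP

Each iteration of the main algorithm buys the prefix of least cover ratio over all clusters. This ratio is charged to every newly covered element.

> **Begin** / Algorithm BEST-PREFIX /
> $U\leftarrow C$, $\ \mathcal S^h\leftarrow\emptyset$
> **While** $U\ne\emptyset$ **do**
> &emsp; run GREEDY$(k,U)$ for $k=1,\dots,K$
> &emsp; choose an index $l$ and a prefix $\mathcal P$ of GREEDY$(l,U)$ with $r_l(\mathcal P)$ minimum
> &emsp; $\rho_i\leftarrow r_l(\mathcal P)$ for all $i\in U(\mathcal P)$
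> &emsp; $\mathcal S^h\leftarrow\mathcal S^h\cup\mathcal P$, $\ U\leftarrow U\setminus U(\mathcal P)$
> **EndWhile**
> **Output** $\mathcal S^h$
> **End**

**Theorem 2.** *For every instance of Clustered-SCP with non-negative costs, BEST-PREFIX returns a cover of value at most $\frac{e}{e-1}H(q)$ times the optimum, using $O(mn^2)$ arithmetic operations.*

*Proof.* Each iteration covers a new element, so a cover is reached within $n$ iterations. If the numbers $|S_j\cap R|$ are kept in counters, GREEDY$(k,U)$ takes $O(n|\mathcal F_k|)$ operations. This gives the running time.

The charges made in one iteration add up to $f_l+c(\mathcal P)$. Therefore $\bar c(\mathcal S^h)\le\sum_{i\in C}\rho_i$.

Let $\mathcal S^*$ be an optimal cover and let $\mathcal A_k=\mathcal S^*\cap\mathcal F_k$. Fix $k$, and list the at most $q$ elements of $C(\mathcal A_k)$ as $i_1,i_2,\dots$, from the last covered by BEST-PREFIX to the first. When the iteration covering $i_s$ begins, $|U(\mathcal A_k)|\ge s$, and no prefix of GREEDY$(k,U)$ has ratio below $\rho_{i_s}$. Lemma 1 with $\lambda=\rho_{i_s}$ gives

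$$\rho_{i_s}\ \le\ \frac e{e-1}\cdot\frac{f_k+c(\mathcal A_k)}{s}.\tag{2}$$

Charges are non-negative and the sets $C(\mathcal A_k)$ cover $C$. Summing (2) over $s$ and $k$, we obtain

$$\bar c(\mathcal S^h)\ \le\ \sum_{k=1}^K\ \sum_{i\in C(\mathcal A_k)}\rho_i\ \le\ \frac e{e-1}H(q)\sum_{k:\ \mathcal A_k\ne\emptyset}\big(f_k+c(\mathcal A_k)\big)\ =\ \frac e{e-1}H(q)\,\bar c(\mathcal S^*).\qquad\square$$

This completes the proof of the approximability result of [1], without the factor $1+\epsilon$. The next remark recovers the bound for the particular algorithm named in [1, Theorem 7].

**Remark 3.** Algorithm APPROX-CLUSTERED-SCP of [1] assumes $c_j>0$ and differs from BEST-PREFIX in two ways.

First, it resets $f_l$ to zero once cluster $l$ has been used. Charges computed with the current fixed costs still pay for the solution, and lowering $f_k$ only strengthens (2). This difference is therefore harmless.

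Second, its candidates in cluster $k$ are the outputs of the routine of [7] for a sequence of budgets. The budgets start at the least cost of a set in $\mathcal F_k$ and grow by factors of $1+\epsilon$ until they are at least $c(\mathcal F_k)$. For a given budget, the routine examines every affordable collection of at most two sets, and the greedy completion within the budget of every affordable triple. It returns an examined collection of largest coverage.

Suppose the routine breaks ties by index, as GREEDY does. Given a prefix $\mathcal P$, take a budget between $c(\mathcal P)$ and $(1+\epsilon)c(\mathcal P)$. Some examined collection contains $\mathcal P$, namely $\mathcal P$ itself or the completion of its first three sets. The output thus covers at least $|U(\mathcal P)|$ elements of $U$, and its ratio is at most $(1+\epsilon)r_k(\mathcal P)$. Lemma 1 now applies with $\lambda=\rho_{i_s}/(1+\epsilon)$. So (2) holds with an extra factor $1+\epsilon$, and the ratio $(1+\epsilon)\frac e{e-1}H(q)$ follows without the analysis of [7].

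If the routine is instead an arbitrary black box with coverage guarantee $1-1/e$, the same version of (2) is immediate from that guarantee, applied at a budget between $c(\mathcal A_k)$ and $(1+\epsilon)c(\mathcal A_k)$.

## 4 Conclusion

Two nested greedy loops approximate Clustered-SCP within $\frac e{e-1}H(q)\le\frac e{e-1}(1+\ln q)$. Both factors come from listing elements in reverse order of coverage and bounding the $s$-th price by a multiple of $1/s$. The identity $\int_{N/e}^N dx/x=1$ then gives the constant, and the sum $\sum_{s\le q}1/s$ gives the logarithm. This note does not address whether another polynomial-time algorithm can avoid the constant $\frac e{e-1}$.
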